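# Resilient Constrained Optimization From Arbitrary Initial States: The Best Approximation Bound Compatible With Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Filtering algorithms for resilient multi-agent optimization confine the estimates to a safe set, inside which adversaries may keep them moving forever. We determine how much accuracy must be given up to exclude this. We consider deterministic synchronous algorithms that must work from arbitrary initial states, for differentiable convex costs with bounded gradients and nonempty bounded sets of minimizers. We require a common limit in the convex hull of the constrained minimizers of sums of $q$ regular costs. On a complete graph with $n>2F$ agents, at most $F$ adversaries and a variable of dimension $d$, this is possible if and only if $q\le n-(d+2)F$. Hence the scalar convergence with $q=n-2F$ stated by Kaheni, Usai and Franceschelli is impossible for $F\geq1$, whatever memory and messages are used. We also find the exact threshold for every directed graph and every family of possible adversarial sets, both known to the agents. The general matching algorithm relays whole cost functions and may need exponential resources. For $d=1$, a gradient method with a dead zone attains the threshold, and on complete graphs it keeps and broadcasts one number per step. On these graphs, for $n>3F$ and every $q\le n-2F$, it has the smallest possible worst-case oscillation on every instance.**

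## I. Introduction

In distributed optimization, $n$ agents with private convex costs $f_i$ exchange messages in order to minimize the total cost over a constraint set $X$. When up to $F$ unidentified agents are adversarial, the natural target is

$$\min_{x\in X}\sum_{i\in V_r}f_i(x),\tag{1}$$

where $V_r$ is the set of regular agents. Su and Vaidya [2] showed that (1) cannot be solved in general, and that no algorithm can guarantee a nonzero weight to more than $|V_r|-F$ regular costs. Kaheni, Usai and Franceschelli [1] measure the quality of an approximate solution by the set $Y_q(V_r)$, where

$$Y_q(S)=\operatorname{conv}\bigcup_{\Omega\subseteq S,\ |\Omega|=q}\ \operatorname*{argmin}_{x\in X}\sum_{i\in\Omega}f_i(x).\tag{2}$$

In their scalar setting, $Y_q(V_r)$ is an interval $[x_m,x_M]$ that shrinks as $q$ grows. Their Theorem 1 states that, on a complete graph with $n\ge4F+1$, a trimmed-mean algorithm started from arbitrary states converges to a point of $Y_{n-2F}(V_r)$.

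This statement joins three properties: the bound $n-2F$, the existence of a limit, and freedom in the initial states. A limit matters when the estimate serves as a set point. Freedom in the initial states lets a network recover from transient faults or changed costs without a restart.

Earlier work suggests a tension between these properties. The algorithms of [2] that settle on a point distribute the costs once or use additional memory, and convergence is lost in the low-memory variants. The iterative methods of [3]–[5] are guaranteed to approach a set. Sundaram and Gharesifard [5] show that an attack can prevent their dynamics from having a limit. These observations concern particular update rules, so we ask: over all algorithms, how large can $q$ be if a limit is required from every initial state?

The closest work on this requirement concerns consensus. Dolev and Hoch [6] give self-stabilizing algorithms for repeated Byzantine consensus whose output changes at most twice while the regular inputs stay fixed. This is the counterpart of our achievability result for $q=d=1$ on a complete graph. Dolev and Rajsbaum [7] study how memory reduces the number of changes of decision.

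The contributions of this paper, under the assumptions of Section III, are the following.

- We find the exact largest $q$ for deterministic synchronous algorithms that converge from arbitrary initial states, on every known directed graph and in every dimension. For the setting of [1] it is $n-3F$. The lower bound allows unlimited memory and messages.
- For scalar problems, we give a projected gradient method that attains this value against Byzantine agents. It uses one-hop messages on complete graphs and multi-hop relays otherwise.
- For scalar problems and a range of larger $q$, we find the exact oscillation that adversaries can force on each instance. With $q=n-2F$, $F$ adversaries and unique minimizers, they can make the estimates swing across the whole interval $[x_m,x_M]$ of [1] forever.

Several tools are borrowed. Reach sets, and the device of trying each possible fault set in turn, come from Byzantine consensus in directed graphs [8], [9]. Intersections of convex hulls and the use of Helly's theorem come from vector consensus [10], where $n>(d+2)F$ is the threshold for *asynchronous* approximate agreement. Our system is synchronous, and the same count arises from the demand for a limit. Duplicating agents in a lower bound follows [11]. Our dead zone is a version of the play operator of hysteresis theory [12].

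## II. Preliminaries

Let $G=(V,E)$ be a fixed directed graph on $n\ge2$ agents. The set $A$ of adversaries is an unknown member of a known nonempty family $\mathcal A$ of proper subsets of $V$, and $V_r=V\setminus A$. In the *$F$-total model*, $\mathcal A$ consists of the sets of at most $F$ agents. In the *$F$-local model*, it consists of the proper subsets $A$ such that each agent outside $A$ has at most $F$ in-neighbors in $A$. Throughout, $q$ is a positive integer.

*Definition 1 ([8], [9]):* For $i\notin S$, the reach set $R_i(S)$ consists of the agents that have a directed path to $i$ with no vertex in $S$. It contains $i$.

*Definition 2:* For $A\in\mathcal A$ and $m\geq1$, let

$$\mathcal R(A)=\{R_i(A\cup B):\ B\in\mathcal A,\ i\notin A\cup B\},$$

$$\rho_m=\min_{A\in\mathcal A}\ \min_{S_1,\dots,S_m\in\mathcal R(A)}|S_1\cap\dots\cap S_m|.\tag{3}$$

Repetitions are allowed in (3), so $\rho_1\ge\rho_2\ge\cdots$. Members of $\mathcal R(A)$ are disjoint from $A$, and $R_i(A)\in\mathcal R(A)$ for $i\notin A$. In the $F$-total model, $\rho_2\ge1$ is the 3-reach condition of [9].

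*Definition 3 ([13]):* $G$ is $r$-robust if, of any two disjoint nonempty sets of agents, at least one has a member with $r$ or more in-neighbors outside that set.

*Lemma 1 (Helly):* A finite family of convex subsets of $\mathbb R^d$ has a common point if every subfamily of at most $d+1$ sets has one. ■

In a *relay*, each agent's datum is forwarded along all simple paths, which takes $n-1$ rounds. Agent $i$ obtains one *report* for each simple path ending at $i$, including the trivial path. Missing or ill-typed reports are replaced by a default of the right type. For $B\in\mathcal A$ with $i\notin B$, a *$B$-sample* at $i$ is a collection of $q$ reports that have distinct origins and whose paths avoid $B$.

*Lemma 2:* Let $q\le\rho_1$ and $i\in V_r$. Every $A$-sample at $i$ consists of the true data of $q$ regular agents. If $B\in\mathcal A$ and $i\notin B$, the true data of any $q$ agents of $R_i(A\cup B)$ form a $B$-sample. In particular, $B$-samples exist.

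*Proof:* A report whose path avoids $A$ is true. Each agent of $R_i(A\cup B)$ has a path to $i$ avoiding both $A$ and $B$, and there are at least $\rho_1$ such agents. ■

## III. Problem statement and main results

*Assumption 1:* $X\subseteq\mathbb R^d$ is closed and convex and has nonempty interior. ■

*Assumption 2:* Each cost $f_i:\mathbb R^d\to\mathbb R$ is convex and continuously differentiable, satisfies $\|\nabla f_i\|\le L$ for a given $L>0$, and has a nonempty bounded set of minimizers on $X$. ■

We call such costs *admissible*. They are bounded below on $X$ and have compact sublevel sets there. Thus $Y_q(S)$ is nonempty and compact whenever $|S|\ge q$.

Algorithms are deterministic and run in synchronous rounds with a common round number $t$. Each agent has a state in an arbitrary set. Its messages and its estimate $x_i(t)$ are functions of $t$, its cost and its state. Its next state may also depend on the messages it receives. All these functions may depend on $i$, $G$, $\mathcal A$, $X$ and $L$.

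A *Byzantine* adversary sends arbitrary messages. A *mimicking* adversary sends, in each round, the messages that the algorithm prescribes for some state and some admissible cost. If the algorithm broadcasts, as in [1], a mimicking adversary also broadcasts.

*Definition 4:* An algorithm is *$q$-resilient* if

$$x_i(t)-x_j(t)\to0,\qquad \operatorname{dist}\big(x_i(t),Y_q(V_r)\big)\to0\qquad(i,j\in V_r)\tag{4}$$

for every $A\in\mathcal A$, all admissible costs, every attack, **every starting round and all initial states**. It is *convergent* if, in addition, the regular estimates have a limit in every such execution. Attacks are Byzantine unless stated otherwise, and the distance to an empty set is infinite.

*Theorem 1:* Under Assumptions 1 and 2, a convergent $q$-resilient algorithm exists if and only if

$$q\le\rho_{d+1}.$$

The condition is necessary even if only mimicking adversaries have to be tolerated. When it holds, an algorithm that relays whole cost functions makes the estimates constant after finitely many rounds. ■

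For $d=1$, gradients suffice. Let $P$ denote projection, and let the step sizes satisfy $c(k)>0$, $c(k)\to0$ and $\sum_kc(k)=\infty$. Algorithm 1 replaces the trimmed mean by an interval, and an agent moves only when its estimate lies outside that interval.

---

**Algorithm 1: Resilient Constrained Optimization With a Dead Zone**

The estimate $x_i\in X$ is initially arbitrary. In iteration $k$, agent $i$ does the following.

1. Compute $y_i(k)=P_X[x_i(k)-c(k)f_i'(x_i(k))]$.
2. Take part in a relay of these values, with reports restricted to $X$. With $B$ ranging over the members of $\mathcal A$ that omit $i$, set
$$\ell_i=\max_B\ \min_{B\text{-samples}}(\text{sample mean}),\qquad u_i=\min_B\ \max_{B\text{-samples}}(\text{sample mean}).$$
3. Set $\mu_i=(\ell_i+u_i)/2$ and $w_i=\min\big\{\sqrt{c(k)},\ \max\{0,(u_i-\ell_i)/2\}\big\}$.
4. Set $x_i(k+1)=P_{[\mu_i-w_i,\ \mu_i+w_i]}[x_i(k)]$.

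On a complete graph in the $F$-total model with $n>3F$, Step 2 is replaced by one broadcast. Agent $i$ sorts the $n$ values it holds, including its own, as $y^{(1)}\le\dots\le y^{(n)}$ and sets

$$\ell_i=\frac1q\sum_{s=F+1}^{F+q}y^{(s)},\qquad u_i=\frac1q\sum_{s=n-F-q+1}^{n-F}y^{(s)}.\tag{5}$$

---

*Theorem 2:* Let $d=1$ and $q\le\rho_1$, and let Assumptions 1 and 2 hold. For a given $A\in\mathcal A$ and given regular costs, define

$$\alpha=\min_{R\in\mathcal R(A)}\max Y_q(R),\qquad\beta=\max_{R\in\mathcal R(A)}\min Y_q(R).\tag{6}$$

(a) Consider any algorithm that is $q$-resilient against mimicking adversaries, and any initial states. There is a mimicking attack by $A$ under which $\liminf x_i\le\alpha$ and $\limsup x_i\ge\beta$ for all $i\in V_r$.

(b) If $\rho_2\ge1$, Algorithm 1 is $q$-resilient. In each execution, either the regular estimates converge, or $\alpha\le\liminf x_i<\limsup x_i\le\beta$ for all $i\in V_r$.

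(c) If $q\le\rho_2$, Algorithm 1 is convergent. ■

Thus, when $\rho_2\ge1$ and $q\le\rho_1$, the least worst-case value of $\limsup x_i-\liminf x_i$ among $q$-resilient algorithms is $\max\{\beta-\alpha,0\}$. Algorithm 1 attains it on all instances at once.

*Corollary 1:* Let Assumptions 1 and 2 hold in the $F$-total model with $n>2F$. Suppose that $G$ stays strongly connected after any $2F$ or fewer agents are deleted, as a complete graph does.

(a) A convergent $q$-resilient algorithm exists if and only if $q\le n-(d+2)F$.

(b) Let $d=1$, $q=n-2F$ and $|A|=F$, and let each sum of $q$ regular costs have a unique minimizer on $X$. Every algorithm that is $q$-resilient against mimicking adversaries admits a mimicking attack with $\liminf x_i=x_m$ and $\limsup x_i=x_M$ for all $i\in V_r$.

*Proof:* Here $\mathcal R(A)$ consists of the sets $V\setminus(A\cup B)$ with $|B|\le F$. Hence $\rho_m=\max\{n-(m+1)F,0\}$, and Theorem 1 gives (a). In (b), the minimal members of $\mathcal R(A)$ are exactly the $q$-subsets of $V_r$. So $\alpha=x_m$ and $\beta=x_M$, and the claim follows from Theorem 2(a) and (4). ■

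*Corollary 2:* Let $d=1$ and let Assumptions 1 and 2 hold in the $F$-local model. If $G$ is $(2F+1)$-robust with minimum in-degree $\delta$, Algorithm 1 with $q=\max\{1,\delta+1-3F\}$ is convergent and $q$-resilient.

*Proof:* A member of $R=R_i(A\cup B)$ has all its in-neighbors in $R\cup A\cup B$, so at most $2F$ of them lie outside $R$. By robustness, any two sets $R_i(A\cup B)$ and $R_{i'}(A\cup B')$ share an agent $j$. They also share the in-neighbors of $j$ outside $A\cup B\cup B'$, of which there are at least $\delta-3F$. Thus $\rho_2\ge q$, and Theorem 2 applies. ■

*Remark 1:* The algorithm of [1] accepts arbitrary initial states in $X$, and its step-size conditions are invariant under time shifts. Theorem 1 of [1] would therefore make it convergent and $(n-2F)$-resilient against mimicking adversaries. Since $\rho_2=n-3F$ there, our Theorem 1 shows that this is false for every $F\ge1$. The gap is in the proof of Lemma 8 of [1], where vanishing increments are taken to imply a limit. Our results contradict neither the approach to the interval $[x_m,x_M]$ nor the approach to the optimal set under the $2F$-redundancy condition of [1].

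*Remark 2:* For $d=1$ on a complete graph with $n>3F$, any two of the three properties in Section I can be had. Algorithm 1 gives up the limit when $q=n-2F$, and gives up the bound when $q=n-3F$. With a prescribed start, the agents can instead distribute their costs once by Byzantine broadcast, as in [2]. The resulting intervals $Y_{n-2F}(V\setminus B)$, $|B|\le F$, intersect pairwise, so the agents can select a common point and stop.

## IV. Proof of Theorem 1

The first lemma shows that, whatever has happened so far, the adversaries can make an agent behave as if a different set were adversarial.

*Lemma 3:* Consider an algorithm that is $q$-resilient against mimicking adversaries. Fix $A,B\in\mathcal A$, the costs of $V\setminus A$, a set $R=R_i(A\cup B)$ and an admissible cost $g$. Let $Y'$ be the set $Y_q(V\setminus B)$ computed with the true costs on $R$ and with $g$ elsewhere. From any round and any states of the regular agents, $A$ has a mimicking attack under which $\operatorname{dist}(x_i(t),Y')\to0$.

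*Proof:* Let $Z=V\setminus(R\cup A\cup B)$. By Definition 1, no edge goes from $Z$ to $R$. Build a system with one copy of each agent of $R\cup A\cup B$ and two copies, real and virtual, of each agent of $Z$. Every copy runs the algorithm. The agents of $A$ and the virtual copies have cost $g$ and arbitrary states. All others have their true costs and the given states.

An agent outside $Z$ delivers its message for $j\in Z$ to both copies of $j$. Messages from $Z$ are routed as follows. The agents of $B\setminus A$ and the real copies listen to the real copies. The agents of $A$ and the virtual copies listen to the virtual copies.

If we ignore the virtual copies, we see an execution on $G$ with mimicking adversaries $A$, the true costs and the given states. This defines the attack. If we ignore the real copies, we see an execution on $G$ with mimicking adversaries $B$, in which the regular agents have the costs that define $Y'$. Agent $i$ is regular and has the same estimates in both. Applying (4) to the second execution proves the claim. ■

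The attack may be stopped at any time and the lemma applied again from the current states. An infinite sequence of such finite phases, each lasting at least one round, is a single mimicking attack by $A$.

The next two lemmas serve the construction.

*Lemma 4:* Let $q\le\rho_{d+1}$. After a relay of the costs, each regular agent $i$ can compute a set $K_i$ and points $p_i(B)$, $B\in\mathcal A$, such that

$$p_i(A)=p^\star\in K_i\subseteq Y_q(V_r),$$

where $p^\star$ is determined by $A$ and the regular costs.

*Proof:* Any $d+1$ members of $\mathcal R(A)$ share $q$ agents, so their sets $Y_q$ intersect. By Lemma 1, the compact convex set $C=\bigcap_{R\in\mathcal R(A)}Y_q(R)$ is nonempty. Let $p^\star$ be its point of least norm. Define

$$K_i=\bigcap_{B\in\mathcal A,\ i\notin B}\operatorname{conv}\bigcup_{B\text{-samples }(g_1,\dots,g_q)}\operatorname*{argmin}_X\,(g_1+\dots+g_q).$$

By Lemma 2, the term for $B=A$ lies in $Y_q(V_r)$, and the term for each $B$ contains $Y_q(R_i(A\cup B))$. Hence $C\subseteq K_i\subseteq Y_q(V_r)$.

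If $i\in B$, set $p_i(B)=0$. Otherwise, for each $j\in R_i(B)$, agent $i$ takes one report from $j$ along a path avoiding $B$ and treats it as the cost of $j$. With these costs, $p_i(B)$ is the point of least norm in

$$\bigcap\{Y_q(R):\ R\in\mathcal R(B),\ R\subseteq R_i(B)\},\tag{7}$$

which is nonempty by the same use of Lemma 1.

For $B=A$ the reports used are true, and we claim that (7) equals $C$. Take any $R=R_j(A\cup B')\in\mathcal R(A)$. Since $\rho_2\ge1$, there is an agent $l\in R\cap R_i(A)$. The set $R_l(A\cup B')$ belongs to $\mathcal R(A)$ and is contained in both $R$ and $R_i(A)$. Thus $Y_q(R)$ contains a term of (7), which proves the claim. ■

*Lemma 5:* If $\rho_{d+1}\ge1$, there is a routine of $(n-1)|\mathcal A|$ rounds by which regular agents holding points $z_i\in\mathbb R^d$ agree exactly on a point of their convex hull.

*Proof:* The proof of Lemma 4 applies with $q=1$ when the data are points, each point taking the place of a set of minimizers. For each $B\in\mathcal A$ in a fixed order, the agents relay their current points, and agent $i$ replaces $z_i$ by $p_i(B)$ if $p_i(B)\in K_i$. Each $K_i$ lies in the convex hull of the current regular points, so this hull never grows. After the turn $B=A$ it is a single point. ■

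The routine also handles real numbers, placed on a coordinate axis.

*Proof of Theorem 1:*

*Necessity.* Suppose that $q>\rho_{d+1}$ and that some algorithm is convergent and $q$-resilient against mimicking adversaries. Choose $A$ and $S_0,\dots,S_d\in\mathcal R(A)$ whose intersection $I$ has fewer than $q$ agents. Choose a nondegenerate simplex in $X$, with vertices $v_0,\dots,v_d$ and barycentric coordinates $\lambda_0,\dots,\lambda_d$. Let $D$ exceed its diameter, and define the admissible cost with center $v$ by

$$h_v(x)=\frac LD\begin{cases}\|x-v\|^2/2,&\|x-v\|\le D,\\ D\|x-v\|-D^2/2,&\text{otherwise.}\end{cases}\tag{8}$$

A sum of such costs with centers in the simplex is quadratic near the simplex. Its unique minimizer is therefore the mean of the centers.

Give each agent of $I$ the cost centered at the centroid. Give every other regular agent $j$ a cost $h_{v_s}$, with $s$ chosen so that $j\notin S_s$. Fix $\theta$ with

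$$\frac{|I|}{q(d+1)}<\theta<\frac1{d+1}.$$

For a given $s$, apply Lemma 3 with $R=S_s$ and $g=h_{v_{s'}}$, where $s'\ne s$. Among the costs defining $Y'$, those of $I$ have centers with $\lambda_s=1/(d+1)$, and all others have centers with $\lambda_s=0$. Thus $\lambda_s\le|I|/(q(d+1))$ on $Y'$. From any states, the adversaries can therefore force $\lambda_s(x_i)\le\theta$ at some regular agent in finitely many rounds.

Let them do this for $s=0,\dots,d$ cyclically, forever. The common limit $\bar x$ satisfies $\lambda_s(\bar x)\le\theta$ for every $s$. Then $1=\sum_s\lambda_s(\bar x)\le(d+1)\theta<1$, a contradiction.

*Sufficiency.* Let $q\le\rho_{d+1}$ and write $\mathcal A=\{B_1,\dots,B_N\}$. Agent $i$ keeps an estimate $x_i$ and an index $a_i\in\{1,\dots,N\}$. Time is divided into epochs of fixed length, and all other variables are cleared when an epoch begins. An epoch has three steps.

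1. Using Lemma 5, agree on a common estimate $x$ and on a common index $a$, the latter rounded down to an integer. Overwrite $x_i$ and $a_i$ with them.
2. Relay the costs. Set $b_i=1$ if $x\in K_i$ and $b_i=0$ otherwise. Using Lemma 5 on these numbers, agree on $b$.
3. If $b=0$, *reset*: advance the index cyclically and set $x_i=p_i(B_a)$ for the new index $a$.

Consider the epochs from the first complete one onward. Lemma 5 preserves a value shared by all regular agents. So after the first agreement, the index is common and changes only at resets. A reset with $B_a=A$ gives every regular agent the estimate $p^\star$. By Lemma 4, $b=1$ in all later epochs, whatever the adversaries send. Hence there are at most $N$ resets.

Once resets have ceased, the next Step 1 yields a common estimate $x$ that never changes again. Since $b>0$, some regular agent has $b_i=1$. Therefore $x\in K_i\subseteq Y_q(V_r)$. ■

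## V. Proof of Theorem 2

In this section $d=1$ and $q\le\rho_1$. Let $\varphi$ be a sum of admissible costs, let $x_\varphi$ be its largest minimizer on $X$, and let $z\in X$. Convexity gives

$$z>x_\varphi\ \Rightarrow\ \varphi'(z)>0,\qquad\qquad\varphi'(z)>0\ \Rightarrow\ x_\varphi\le z.\tag{9}$$

Lemmas 6–9 concern an execution of Algorithm 1 with $\rho_2\ge1$, from its first complete iteration onward. All estimates lie in $X$, so

$$|y_i(k)-x_i(k)|\le Lc(k).\tag{10}$$

For $S\subseteq V_r$ with $|S|\ge q$, let $m_k(S)$ and $M_k(S)$ be the smallest and the largest mean of $y_j(k)$ over $q$ agents of $S$.

*Lemma 6:* For each regular $i$ and each iteration $k$, there are $R,R'\in\mathcal R(A)$ with

$$m_k(V_r)\le\ell_i\le m_k(R),\qquad M_k(R')\le u_i\le M_k(V_r).\tag{11}$$

Consequently, $\mu_i$ and $x_i(k+1)$ lie in $[m_k(V_r),M_k(V_r)]$.

*Proof:* Taking $B=A$ in the definition of $u_i$ gives $u_i\le M_k(V_r)$, by Lemma 2. For the minimizing $B$, the same lemma gives $u_i\ge M_k(R_i(A\cup B))$. In version (5), $u_i$ is the minimum over $|B|\le F$ of the largest mean of $q$ values received from $V\setminus B$. The same argument then applies with $R'=V\setminus(A\cup B)$.

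The bounds on $\ell_i$ are symmetric. So $\ell_i$ and $u_i$ belong to $[m_k(V_r),M_k(V_r)]$, and both $\mu_i$ and $x_i(k+1)$ lie between them. ■

*Lemma 7:* The diameter $\varepsilon(k)$ of the set $\{x_j(k),\,y_j(k),\,x_j(k+1):j\in V_r\}$ tends to zero.

*Proof:* Let $\Delta(k)$ be the diameter of $\{y_j(k):j\in V_r\}$, and let $i,j$ be regular. By (11), $u_i-\ell_j\le\Delta(k)$, and $\ell_i-u_j\le m_k(R)-M_k(R')$ for some $R,R'\in\mathcal R(A)$. Since $\rho_2\geq1$, these sets share an agent. Comparing a $q$-subset of $R$ with a $q$-subset of $R'$, both containing that agent, gives

$$m_k(R)-M_k(R')\le(1-1/q)\Delta(k).$$

Hence $\mu_i-\mu_j\le(1-\frac1{2q})\Delta(k)$. By Step 4 and (10),

$$\Delta(k+1)\le\Big(1-\frac1{2q}\Big)\Delta(k)+2\sqrt{c(k)}+2Lc(k+1).$$

Thus $\Delta(k)\to0$. Finally, Lemma 6 and (10) give $\varepsilon(k)\le\Delta(k)+2Lc(k)$. ■

*Lemma 8:* Every regular estimate approaches $Y_q(V_r)=[x_m,x_M]$.

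*Proof:* By symmetry, it suffices to show that $\limsup x_i\le x_M$. This is immediate if $x_M$ is the right endpoint of $X$. Otherwise take $z,z'\in X$ with $x_M<z<z'$. By (9),

$$\gamma=\min_{\Omega\subseteq V_r,\ |\Omega|=q}\ \frac1q\sum_{j\in\Omega}f_j'(z)>0.$$

Write $M_k=M_k(V_r)$. Let $k$ be large and suppose that $M_k>z'$. By Lemma 7, $x_j(k)\ge z$ for all regular $j$. The point projected in Step 1 is then at least $z-Lc(k)\ge x_M$. Since $x_M\in X$, the projection does not increase it. Lemma 6 and the monotonicity of $f_j'$ give

$$y_j(k)\le x_j(k)-c(k)f_j'(x_j(k))\le M_{k-1}-c(k)f_j'(z).$$

Averaging over the $q$ agents that attain $M_k$, we conclude that for all large $k$,

$$M_k\le\max\{z',\ M_{k-1}-\gamma c(k)\}.$$

Since $\sum_kc(k)=\infty$, we have $M_k\le z'$ from some iteration on. Now $x_i(k+1)\le M_k$, and $z'$ can be arbitrarily close to $x_M$. ■

By Lemmas 7 and 8, the numbers $a=\liminf x_i$ and $b=\limsup x_i$ are finite, belong to $X$, and are the same for all regular agents. The next lemma is where the dead zone is used. It shows that, late in the execution, the estimates cannot cross an interval below $\alpha$ in the downward direction.

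*Lemma 9:* If $a<b$, then $\alpha\le a$ and $b\le\beta$.

*Proof:* Suppose that $a<\alpha$, and choose $z_1,z_2$ with $a<z_1<z_2<\min\{\alpha,b\}$. Every $R\in\mathcal R(A)$ has $\max Y_q(R)>z_2$. By (9), it contains a $q$-subset $\Omega_R$ with

$$\sum_{j\in\Omega_R}f_j'(z_2)\le0.\tag{12}$$

Let $\xi(k)=\min_{j\in V_r}x_j(k)$. We claim that for all large $k$,

$$\xi(k+1)\ge\min\{\xi(k),z_1\}.\tag{13}$$

If some regular agent has $x_j(k)>z_2$, then $\xi(k+1)\ge z_2-\varepsilon(k)\ge z_1$ by Lemma 7.

Otherwise, each point projected by a regular agent in Step 1 is at most $z_2+Lc(k)\le b$. Since $b\in X$, the projection does not decrease it. Hence

$$y_j(k)\ge\xi(k)-c(k)f_j'(z_2)\qquad(j\in V_r).$$

By (12), $M_k(R)\ge\xi(k)$ for every $R\in\mathcal R(A)$. So $u_i\ge\xi(k)$ for each regular $i$, by (11). Lemma 6 and (10) also give

$$\mu_i+\sqrt{c(k)}\ge\xi(k)-Lc(k)+\sqrt{c(k)}\ge\xi(k)$$

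for large $k$. The right endpoint of the interval in Step 4 therefore satisfies

$$\mu_i+w_i=\min\big\{\mu_i+\sqrt{c(k)},\ \max\{\mu_i,u_i\}\big\}\ge\xi(k).$$

It follows that $x_i(k+1)\ge\min\{x_i(k),\mu_i+w_i\}\ge\xi(k)$, which proves (13).

Since $b>z_1$, Lemma 7 shows that $\xi(k)\ge z_1$ infinitely often. By (13), this holds for all large $k$, contradicting $a<z_1$. The inequality $b\le\beta$ follows by reflecting the real line. ■

*Proof of Theorem 2:*

(a) Let $R=R_i(A\cup B)$ attain $\alpha$ in (6), and let $\eta>0$. We show that, from any states, the adversaries can force $x_i\le\alpha+2\eta$ in finitely many rounds. If $\alpha$ is the right endpoint of $X$, this follows from Lemma 3 with any $g$, because $Y'\subseteq X$.

Otherwise choose $z\in X$ with $\alpha<z<\alpha+\eta$. By (9), every sum of $q$ costs of $R$ has positive derivative at $z$. Apply Lemma 3 with $g=h_{z-D}$ from (8), for any $D>0$, so that $g'(z)=L$. Consider any $q$ of the costs defining $Y'$. Since $|R|\ge q$, we can replace those of agents outside $R$ by unused costs of $R$. This does not increase the derivative of the sum at $z$, so that derivative was positive before the replacement. By (9), $Y'\subseteq(-\infty,z]$, as required.

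Symmetrically, the adversaries can force some regular estimate to be at least $\beta-2\eta$. Let them alternate the two phases forever, with $\eta\to0$. The agreement property in (4) extends the resulting bounds to all regular agents.

(b) Lemmas 7 and 8 give (4), and Lemma 9 gives the stated alternative.

(c) If $q\le\rho_2$, any $R,R'\in\mathcal R(A)$ share $q$ agents, so $Y_q(R)$ and $Y_q(R')$ intersect. Thus $\beta\le\alpha$, which excludes the second alternative in (b). ■

## VI. Numerical example

We evaluate the results on the data of Case 2 in [1]. The graph is complete, with $n=20$, $F=1$ and $X=[0,10]$. Eleven regular agents have cost $(x-1)^2$ and eight have cost $(x-9)^2$, continued affinely outside $X$. The solution of (1) is $83/19\approx4.368$.

The table is computed exactly from (2) and (6). The optimum and the interval for $q=18$ differ from the numbers printed in [1].

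| $q$ | $Y_q(V_r)$ | $\alpha$ | $\beta$ | Least worst-case oscillation |
|---|---|---|---|---|
| $18=n-2F$ | $[37/9,\ 41/9]\approx[4.111,\ 4.556]$ | $37/9$ | $41/9$ | $4/9$ |
| $17=n-3F$ | $[65/17,\ 81/17]\approx[3.824,\ 4.765]$ | $73/17$ | $73/17$ | $0$ |

On a complete graph the set $Z$ in Lemma 3 is empty. The adversary simply runs the prescribed algorithm and changes its cost from time to time. This drives every $18$-resilient algorithm back and forth between the two ends of $[37/9,41/9]$, including algorithms that average their past estimates or try to detect attackers. With $q=17$, Algorithm 1 converges under every attack. The adversary may influence which point of $[65/17,81/17]$ is reached, but cannot prevent the estimates from settling.

## VII. Conclusion

For deterministic synchronous algorithms that must converge from arbitrary initial states, the best guarantee of the form (2) is $q=\rho_{d+1}$. In the scalar setting of [1] this is $n-3F$, and a trimmed filter with a dead zone attains it. Our constructions on incomplete graphs use knowledge of the topology and may relay exponentially many reports, and for $d\ge2$ they exchange whole cost functions. We leave open which values of $q$ are attainable by one-hop filters on incomplete graphs, and by gradient methods in higher dimension.
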